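# DENSITY OF STABLE ERROR BOUNDS FOR CONIC INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng gave criteria for a conic inequality $F(x)\le_C F(\bar x)$ to have a stable error bound. We ask whether stability can always be produced by adding an arbitrarily small linear operator to $F$. For closed convex pointed cones and infinite-dimensional separable Hilbert spaces, we settle this question for three classes of functions. For smooth functions the answer is affirmative for every cone. For locally Lipschitz quasi-subsmooth functions it is affirmative exactly when $C$ has a property of Dunford–Pettis type, which the positive cones of $\ell^2$ and $L^2[0,1]$ lack. For extended-valued $C$-convex functions with closed epigraph it is affirmative exactly when $C$ and some finite-dimensional subspace add up to the whole space. The result for smooth functions also holds in $\ell^p$, $1<p<\infty$. It fails, already for linear functions, in $L^p[0,1]$ for the same exponents $p\neq2$ and in every nonseparable Hilbert space.

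**Mathematics Subject Classification.** 49J53, 90C31, 47A53, 46B40.

*Keywords and phrases:* Conic inequality; error bound; convex process; quasi-subsmoothness; genericity.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $C\subset Y$ be a closed convex cone. Write $y_1\le_C y_2$ when $y_2-y_1\in C$. A function $F:X\to Y^\bullet:=Y\cup\{\infty_Y\}$ and a point $\bar x\in\operatorname{dom}(F)$ determine the conic inequality

$$F(x)\le_C F(\bar x),\tag{CIE}$$

with solution set $S(F,\bar x,C)$. An *error bound* at $\bar x$ is an estimate

$$d(x,S(F,\bar x,C))\le\tau\, d(F(x)-F(\bar x),-C)\quad\text{for all }x\text{ near }\bar x,\tag{1.1}$$

and $\tau(F,\bar x,C)$ denotes the infimum of the admissible $\tau$. The error bound is *strong* if the left-hand side can be replaced by $\|x-\bar x\|$.

Such estimates go back to Hoffman [11]. Their behaviour under perturbation was studied for linear systems in [14, 19] and for scalar convex inequalities in [13, 16]. In 2019, Zheng and Ng [20] treated (CIE) for convex and for quasi-subsmooth $F$, mainly when $\operatorname{int}(C)\ne\emptyset$, and described stability by the condition $0\notin\operatorname{bd}(\partial_CF(\bar x))$. In 2021 they showed [21] that metric subregularity of a closed convex multifunction is stable under small Lipschitz perturbations exactly when the multifunction is metrically regular or strongly subregular. Radius estimates for general multifunctions are due to Gfrerer and Kruger [8].

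These works decide whether a given inequality is stable. Since the criterion of [20] excludes only a boundary, one expects unstable inequalities to be exceptional. We examine whether this is so.

Throughout, $F$ is said to have a *stable error bound* at $\bar x$ if, for some $\delta>0$,

$$\sup\{\tau(F+A,\bar x,C):\ A\in L(X,Y),\ \|A\|\le\delta\}<+\infty.\tag{1.2}$$

This means that the radius $\mathcal R_l(F,\bar x,C)$ of [20] is positive. Larger classes of perturbations are also considered in [20]. Our negative results hold a fortiori for those classes, and our positive results give stability under all small Lipschitz perturbations. The set

$$\operatorname{St}(F,\bar x,C):=\{A\in L(X,Y):\ F+A\text{ has a stable error bound at }\bar x\}$$

is open, and our question is: *when is it dense?*

Two special cases are known. For linear $F$ in finite dimensions, the unstable instances are the ill-posed ones in the sense of Renegar [18]. That these are exceptional underlies the genericity theorems of Borwein and Moors [3, 4] and Dinh and Pham [5]. For linear $F$ and $C=\{0\}$, one is asking whether the operators that are surjective or bounded below are dense. This is true in every Hilbert space (cf. Halmos [10]), and in Banach spaces every semi-Fredholm operator is a limit of such operators (cf. [7]). We know of no earlier treatment of general cones in infinite dimensions.

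In Section 3 we determine, in arbitrary Banach spaces, which closed convex processes can be made surjective or bounded below by a compact perturbation. In Section 4 we answer the question. For infinite-dimensional separable Hilbert spaces and pointed $C$, the set $\operatorname{St}(F,\bar x,C)$ is dense

- for all continuously differentiable $F$, whatever $C$ is (Theorem 4.2);
- for all locally Lipschitz quasi-subsmooth $F$ if and only if $\langle y_n^*,c_n\rangle\to0$ for all weakly null sequences $\{c_n\}$ in $C$ and $\{y_n^*\}$ in its dual cone (Theorem 4.5);
- for all $C$-convex $F:X\to Y^\bullet$ with closed epigraph if and only if $C+E=Y$ for some finite-dimensional subspace $E$ (Theorem 4.6).

The second condition also identifies the cones for which $0\notin\operatorname{cl}(\partial_CF(\bar x))$ implies stability within that class. The corresponding result ([20], Thm. 4.4) assumes $\operatorname{int}(C)\neq\emptyset$. Finally, separability matters here, although it does not for equations. For Hilbert spaces $X,Y$, the first assertion holds if and only if $X$ is separable or the Hilbert dimension of $Y$ is smaller than that of $X$.

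## 2. Preliminaries

We write $B_X$ for the closed unit ball of $X$ and $B(x,\delta)$ for an open ball. Let

$$C^+:=\{y^*\in Y^*:\langle y^*,c\rangle\ge0\ \ \forall c\in C\},\qquad \mathcal I_{C^+}:=\{y^*\in C^+:\|y^*\|=1\}.$$

A *closed convex process* is a multifunction $\Phi:X\rightrightarrows Y$ whose graph is a closed convex cone. Its adjoint is the closed convex process

$$\Phi^*(y^*):=\{x^*\in X^*:\ \langle x^*,x\rangle\le\langle y^*,y\rangle\ \ \forall(x,y)\in\operatorname{gph}(\Phi)\},$$

and $(\Phi+A)^*=\Phi^*+A^*$ for $A\in L(X,Y)$. With $\inf\emptyset=+\infty$, put

$$\sigma(\Phi):=\inf\{\|y\|:\ y\in\Phi(x),\ \|x\|=1\},\qquad m(\Phi):=\max\{\sigma(\Phi),\sigma(\Phi^*)\}.$$

If $\|x^*\|\le\sigma(\Phi)$, the origin minimizes $\|y\|-\langle x^*,x\rangle$ on $\operatorname{gph}(\Phi)$. The convex sum rule therefore gives

$$\|x^*\|\le\sigma(\Phi)\ \Longrightarrow\ x^*\in\Phi^*(B_{Y^*}).\tag{2.1}$$

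A multifunction $\Psi$ is *metrically regular* at $(\bar x,\bar y)\in\operatorname{gph}(\Psi)$ if $d(x,\Psi^{-1}(y))\le\kappa\, d(y,\Psi(x))$ for some $\kappa>0$ and all $(x,y)$ near $(\bar x,\bar y)$. The infimum of such $\kappa$ is the regularity modulus. For the following standard facts see ([6], Chap. 5) and ([15], Sect. 4.1).

**Lemma 2.1.** *Let $\Psi:X\rightrightarrows Y$ have closed graph and let $\bar y\in\Psi(\bar x)$.*

(i) *If $\operatorname{gph}(\Psi)$ is convex, metric regularity at $(\bar x,\bar y)$ is equivalent to $\bar y\in\operatorname{int}(\Psi(X))$, and also to $\mathbb R_+(\Psi(X)-\bar y)=Y$.*

(ii) *If the regularity modulus of $\Psi$ at $(\bar x,\bar y)$ is at most $1/r$ and $g$ is Lipschitz near $\bar x$ with constant $l<r$, then that of $\Psi+g$ at $(\bar x,\bar y+g(\bar x))$ is at most $1/(r-l)$.*

(iii) *If $\Psi$ is a closed convex process, its regularity modulus at $(0,0)$ equals $1/\sigma(\Psi^*)$.*

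(iv) *Let $X,Y$ be Asplund spaces. If there is $r>0$ such that $\|x^*\|\ge r\|y^*\|$ for all Fréchet normals $(x^*,-y^*)$ to $\operatorname{gph}(\Psi)$ at points near $(\bar x,\bar y)$, then $\Psi$ is metrically regular at $(\bar x,\bar y)$.*

Let $\mathcal F_C(x):=F(x)+C$ for $x\in\operatorname{dom}(F)$ and $\mathcal F_C(x):=\emptyset$ otherwise. Its graph is denoted by $\operatorname{epi}_C(F)$. As in [20], $\Upsilon(X,Y;C)$ consists of the functions with closed epigraph, and $\Gamma(X,Y;C)$ of those with closed convex epigraph. We call $F$ *well posed* at $\bar x$ if $F$ has a strong error bound at $\bar x$ or $\mathcal F_C$ is metrically regular at $(\bar x,F(\bar x))$. The next lemma is the form of the dichotomy of [21] that we need.

**Lemma 2.2.** (i) *If $F\in\Upsilon(X,Y;C)$ is well posed at $\bar x$, then $\tau(F+g,\bar x,C)$ is uniformly bounded over all $g$ with sufficiently small Lipschitz constant near $\bar x$. In particular, (1.2) holds.*

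(ii) *If $F\in\Gamma(X,Y;C)$ satisfies (1.2), then $F$ is well posed at $\bar x$.*

*Proof.* Part (i) follows from the triangle inequality in the case of a strong error bound, and from Lemma 2.1(ii) in the other case.

For (ii), assume $\bar x=0$ and $F(0)=0$, and suppose that $F$ is not well posed. By Lemma 2.1(i) there is a unit vector $v\notin\mathbb R_+\mathcal F_C(X)$. Given $\varepsilon>0$, there is $x\ne0$ with $d(F(x),-C)\le\varepsilon\|x\|$. Take a unit functional $u^*$ with $\langle u^*,x\rangle=\|x\|$ and put $A:=-\varepsilon\langle u^*,\cdot\rangle v$.

If $(F+A)(u)\le_C0$, then $\varepsilon\langle u^*,u\rangle v\in\mathcal F_C(u)$, so $\langle u^*,u\rangle\le0$. Hence $d(sx,S(F+A,0,C))\ge s\|x\|$ for $s\in(0,1)$. By convexity, $d((F+A)(sx),-C)\le2\varepsilon s\|x\|$. Thus $\tau(F+A,0,C)\ge1/(2\varepsilon)$ with $\|A\|=\varepsilon$, and (1.2) fails. □

Let $D_CF(x)$ be the closed convex process whose graph is the Clarke tangent cone to $\operatorname{epi}_C(F)$ at $(x,F(x))$. Its adjoint is the coderivative $D_e^*F(x)$ of [20], and $\partial_CF(x):=D_e^*F(x)(\mathcal I_{C^+})$. Since $(x,y)\mapsto(x,y+Ax)$ is an isomorphism,

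$$D_C(F+A)(x)=D_CF(x)+A.\tag{2.2}$$

The class $\mathcal{QS}_{\bar x}(X,Y;C)$ of *quasi-subsmooth* functions consists of those $F\in\Upsilon(X,Y;C)$ for which, given $\varepsilon,M>0$, there is $\delta>0$ such that

$$\langle x^*,u-x\rangle\le\langle y^*,F(u)-F(x)\rangle+\varepsilon\|y^*\|\|u-x\|\tag{2.3}$$

for $u,x\in B(\bar x,\delta)$, $y^*\in\mathcal I_{C^+}$ and $x^*\in D_e^*F(x)(y^*)\cap MB_{X^*}$. This class contains $\Gamma(X,Y;C)$ and, by (2.2), is invariant under addition of bounded linear operators. We shall use ([20], Lems. 2.3, 2.5 and Prop. 3.4) in the following form, where $N$ and $\partial$ are understood in Clarke's sense.

**Lemma 2.3.** *Let $C$ be pointed and let $F\in\mathcal{QS}_{\bar x}(X,Y;C)$ be Lipschitz near $\bar x$.*

(i) *For $x$ near $\bar x$ and $c\in C$,*
$$N(\operatorname{epi}_C(F),(x,F(x)+c))\subset N(\operatorname{epi}_C(F),(x,F(x)))\subset X^*\times-C^+.$$

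(ii) *For $x$ near $\bar x$ and $y^*\in C^+$, one has $\emptyset\ne\partial(y^*\circ F)(x)\subset D_e^*F(x)(y^*)$.*

(iii) *For each $\varepsilon>0$ there is $\delta>0$ such that (2.3) holds for all $u,x\in B(\bar x,\delta)$, $y^*\in C^+$ and $x^*\in D_e^*F(x)(y^*)$.*

In this situation, (i) gives $\sigma(D_e^*F(\bar x))=d(0,\partial_CF(\bar x))$.

## 3. Linear perturbations of convex processes

In this section $\Phi:X\rightrightarrows Y$ is a closed convex process, and we look for small operators $A$ with $m(\Phi+A)>0$.

**Definition 3.1.** We call $\Phi$ *upper semi-Fredholm* if there are $\kappa>0$ and $u_1^*,\dots,u_n^*\in X^*$ such that

$$\|x\|\le\kappa\|y\|+\max_j\langle u_j^*,x\rangle\quad\text{whenever }y\in\Phi(x).\tag{3.1}$$

We call it *lower semi-Fredholm* if there are $\kappa>0$ and $v_1,\dots,v_n\in Y$ such that

$$\|y^*\|\le\kappa\|x^*\|+\max_j\langle y^*,v_j\rangle\quad\text{whenever }x^*\in\Phi^*(y^*).\tag{3.2}$$

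For bounded operators these are the usual notions. Estimates like (3.2) are familiar from the finite codimension and normal compactness conditions of regularity theory (cf. [12, 15]).

Suppose that $\Phi$ is not lower semi-Fredholm, and let $\eta>0$ and a finite set $V\subset Y$ be given. Testing (3.2) with $\kappa=1/\eta$ and the vectors $\pm v/\eta$, $v\in V\cup\{0\}$, we obtain $y^*$ and $x^*\in\Phi^*(y^*)$ with

$$\|y^*\|=1,\qquad\|x^*\|<\eta,\qquad|\langle y^*,v\rangle|<\eta\quad\forall v\in V.\tag{3.3}$$

For a Fredholm operator one compares the dimensions of the kernel and the cokernel. The following lemma replaces that comparison.

**Lemma 3.2.** *Let $K_1,K_2\subset\mathbb R^n$ be closed convex cones. There is a linear map $M$ on $\mathbb R^n$ such that $M(K_1\setminus\{0\})\subset K_2\setminus\{0\}$ or $M(K_2\setminus\{0\})\subset K_1\setminus\{0\}$.*

*Proof.* Let $E_i:=K_i\cap-K_i$. Put $\alpha_i:=\dim E_i$ if $K_i=E_i$, and $\alpha_i:=\dim E_i+\frac12$ otherwise. By symmetry assume $\alpha_1\le\alpha_2$. There is then a linear map $M_0:\mathbb R^n\to E_2$ that is injective on $E_1$ and zero on $E_1^\perp$. If $K_1=E_1$, take $M=M_0$.

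Otherwise $\alpha_2>\dim E_1$, so there is $e\in K_2\setminus M_0(E_1)$. The cone $K_1\cap E_1^\perp$ is closed and pointed. Hence some linear functional $f$ vanishes on $E_1$ and is positive on $K_1\setminus E_1$. The map $Ma:=M_0a+f(a)e$ has the required property. □

**Theorem 3.3.** *For Banach spaces $X,Y$, the following statements are equivalent.*

(i) *$\Phi$ is upper or lower semi-Fredholm.*

(ii) *There is $c>0$ such that, for every sufficiently small $t>0$, some finite-rank $A\in L(X,Y)$ satisfies*
$$\|A\|\le t\quad\text{and}\quad m(\Phi+A)\ge ct.\tag{3.4}$$

(iii) *$m(\Phi+A)>0$ for some compact $A\in L(X,Y)$.*

*Proof.* (ii)⇒(iii) is trivial. For (iii)⇒(i), suppose first that $0<s<\sigma(\Phi+A)$, and let $\{u_j^*\}$ be a finite $\frac s2$-net of $A^*(B_{Y^*})$. For $y\in\Phi(x)$,

$$s\|x\|\le\|y\|+\|Ax\|\le\|y\|+\max_j\langle u_j^*,x\rangle+\tfrac s2\|x\|,$$

which gives (3.1) after rescaling. If $\sigma(\Phi^*+A^*)>0$, a finite net of $A(B_X)$ gives (3.2) in the same way.

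For (i)⇒(ii), it suffices to find $b,c>0$ such that, for each small $t>0$, some finite-rank $U$ satisfies $\|U\|\le b$ and $m(\Phi+tU)\ge ct$.

*Case 1: $\Phi$ is upper but not lower semi-Fredholm.* Fix the data in (3.1) and let $\eta>0$. Using (3.3), choose successively, for $j=1,\dots,n$, unit functionals $y_j^*$, elements $x_j^*\in\Phi^*(y_j^*)$ and vectors $z_j\in2B_Y$ such that

$$\|x_j^*\|<\eta,\qquad\langle y_j^*,z_j\rangle=1,\qquad|\langle y_j^*,z_i\rangle|<\eta\quad(i<j).$$

The matrix $(\langle y_j^*,z_i\rangle)$ is entrywise within $\eta$ of a triangular matrix with unit diagonal and entries in $[-2,2]$. Such matrices form a compact set of invertible matrices. So for all small $\eta$ there are $w_1,\dots,w_n\in Y$, with norms bounded in terms of $n$ alone, such that $\langle y_j^*,w_i\rangle=\delta_{ij}$.

Put $U:=\sum_j\langle u_j^*,\cdot\rangle w_j$. Then $\|U\|\le b$ with $b$ independent of $\eta$. Let $\kappa t\le1$, $\kappa bt\le\frac14$ and $\eta\le t/4$. If $\|x\|=1$, $y\in\Phi(x)$ and $z:=y+tUx$, then

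$$\|z\|\ge\langle y_j^*,z\rangle\ge-\eta+t\langle u_j^*,x\rangle\quad\forall j.$$

Now (3.1) yields

$$1\le\kappa(\|z\|+bt)+\frac{\|z\|+\eta}{t}\le\frac{2\|z\|}t+\frac12.$$

Hence $\sigma(\Phi+tU)\ge t/4$.

*Case 2: $\Phi$ is lower but not upper semi-Fredholm.* The same selection, based on the failure of (3.1), gives unit vectors $x_j$, elements $y_j\in\Phi(x_j)$ with $\|y_j\|<\eta$, and functionals $w_i^*$, bounded in terms of $n$ alone, with $\langle w_i^*,x_j\rangle=\delta_{ij}$. Put $U:=-\sum_j\langle w_j^*,\cdot\rangle v_j$. If $\|y^*\|=1$, $x^*\in\Phi^*(y^*)$ and $z^*:=x^*+tU^*y^*$, then

$$\|z^*\|\ge-\langle z^*,x_j\rangle\ge-\eta+t\langle y^*,v_j\rangle\quad\forall j.$$

As before, (3.2) gives $\sigma(\Phi^*+tU^*)\ge t/4$.

*Case 3: both (3.1) and (3.2) hold.* We may use the same $n$ in both. Put $Px:=(\langle u_j^*,x\rangle)_j$ and $Qy^*:=(\langle y^*,v_j\rangle)_j$, and consider the closed convex cones

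$$K_1:=\big\{a\in\mathbb R^n:\ (a,0)\in\operatorname{cl}\{(Px,y):y\in\Phi(x)\}\big\},$$
$$K_2:=\big\{a\in\mathbb R^n:\ (a,0)\in\operatorname{cl}\{(Qy^*,x^*):x^*\in\Phi^*(y^*)\}\big\},$$

with closures taken in norm. Let $M$ be given by Lemma 3.2.

Suppose that $M(K_1\setminus\{0\})\subset K_2\setminus\{0\}$. Put $Ux:=\sum_j(MPx)_jv_j$, so that $\langle y^*,Ux\rangle=\langle Qy^*,MPx\rangle$. We claim that $\liminf_{t\downarrow0}\sigma(\Phi+tU)/t>0$. If not, there are $t_k\downarrow0$, unit vectors $x_k$ and $y_k\in\Phi(x_k)$ with $y_k+t_kUx_k=o(t_k)$. Then $y_k\to0$, and along a subsequence $Px_k\to a\in K_1$. By (3.1), $a\ne0$.

Since $Ma\in K_2$, we can choose $x_k^*\in\Phi^*(y_k^*)$ with $Qy_k^*\to Ma$ and $x_k^*=o(t_k)$. By (3.2), $\{y_k^*\}$ is bounded. Therefore

$$o(t_k)=\langle y_k^*,y_k+t_kUx_k\rangle\ge\langle x_k^*,x_k\rangle+t_k\langle Qy_k^*,MPx_k\rangle=t_k\|Ma\|^2+o(t_k),$$

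contradicting $Ma\ne0$.

In the other alternative, use $-M^{\top}$ in place of $M$ in the definition of $U$. Suppose that $x_k^*+t_kU^*y_k^*=o(t_k)$ with $t_k\downarrow0$, $\|y_k^*\|=1$ and $x_k^*\in\Phi^*(y_k^*)$. Along a subsequence, $Qy_k^*\to a\in K_2\setminus\{0\}$. Choose $y_k\in\Phi(x_k)$ with $Px_k\to Ma$ and $y_k=o(t_k)$. Then $\{x_k\}$ is bounded by (3.1), and

$$o(t_k)=\langle x_k^*+t_kU^*y_k^*,x_k\rangle\le-t_k\|Ma\|^2+o(t_k),$$

again a contradiction. Thus $\liminf_{t\downarrow0}\sigma(\Phi^*+tU^*)/t>0$. □

Since $m(\Phi+A)\le m(\Phi)+\|A\|$, the order $t$ in (3.4) is optimal when $m(\Phi)=0$. The processes not covered by Theorem 3.3 need noncompact perturbations. In $\ell^p$ these are supplied by a gliding hump argument. From now on $1<p<\infty$ and $1/p+1/q=1$.

**Proposition 3.4.** *Let $X=\ell^p(I)$ and $Y=\ell^p(J)$, with $I$ at most countable. For every closed convex process $\Phi:X\rightrightarrows Y$ there is $c>0$ such that, for every sufficiently small $t>0$, some $A\in L(X,Y)$ satisfies (3.4).*

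*Proof.* By Theorem 3.3 we may assume that $I=\mathbb N$ and that $\Phi$ is not lower semi-Fredholm. Let $\eta>0$. Apply (3.3) repeatedly, each time with $V$ consisting of the coordinate vectors already used, and then truncate and normalize. This gives unit vectors $z_j^*\in\ell^q(J)$ with disjoint finite supports, and pairs $x_j^*\in\Phi^*(y_j^*)$, such that

$$\sum_j\|x_j^*\|\le\eta,\qquad\sum_j\|y_j^*-z_j^*\|\le\eta.$$

Let $z_j\in Y$ be the unit vector with the same support as $z_j^*$ and $\langle z_j^*,z_j\rangle=1$. Define $Ux:=\sum_ix_i(z_{2i-1}-z_{2i})$. Then $\|U\|\le2$.

Let $\|x\|=1$ and $y\in\Phi(x)$. Take a unit vector $a\in\ell^q$ with $\langle a,x\rangle=1$, and put $\lambda_{2i-1}:=\max\{a_i,0\}$ and $\lambda_{2i}:=\max\{-a_i,0\}$. The series

$$z^*:=\sum_j\lambda_jz_j^*,\qquad y^*:=\sum_j\lambda_jy_j^*,\qquad x^*:=\sum_j\lambda_jx_j^*$$

converge, and $x^*\in\Phi^*(y^*)$ because $\lambda_j\ge0$. Moreover $\|z^*\|=\langle z^*,Ux\rangle=1$, $\|y^*-z^*\|\le\eta$ and $\|x^*\|\le\eta$. Hence

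$$(1+\eta)\|y+tUx\|\ge\langle y^*,y+tUx\rangle\ge-\eta+t(1-2\eta).$$

Given $t>0$, a sufficiently small $\eta$ thus yields $\sigma(\Phi+tU)\ge t/2$. This proves (3.4) with $c=\frac14$. □

## 4. Main results

Each class of functions considered below is invariant under addition of bounded linear operators. To prove density for such a class, it therefore suffices to show that $0\in\operatorname{cl}(\operatorname{St}(F,\bar x,C))$ for each of its members.

We begin with smooth functions. The counterexample rests on a cone which, like its dual, comes arbitrarily close to every nonseparable subspace. The idea of using almost biorthogonal sets is borrowed from distortion theory [9, 17]; the sets needed here are elementary.

**Lemma 4.1.** *Let $Y=\ell^p(J)$ with $J$ uncountable. There is a closed convex pointed cone $C\subset Y$ such that*

$$\inf_{y\in Z,\ \|y\|=1}d(y,C)=0\quad\text{and}\quad\inf_{y^*\in Z',\ \|y^*\|=1}d(y^*,C^+)=0$$

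*for all nonseparable closed subspaces $Z\subset Y$ and $Z'\subset Y^*$.*

*Proof.* Single out an index $0\in J$. Choose integers $N_1=1$ and $N_k\ge k^{3\max\{p,q\}}N_{k-1}$. For $r\in\{p,q\}$ let

$$\Delta_k^r:=\{z\in\ell^r(J):\ z_0=0,\ |\operatorname{supp}z|\le kN_k,\ \|z\|_\infty\le kN_k^{-1/r}\}.$$

Let $z\in\Delta_k^p$ and $z^*\in\Delta_l^q$. If $k<l$, then $|\langle z^*,z\rangle|\le k^2l(N_k/N_l)^{1/q}\le1$. If $l<k$, then $|\langle z^*,z\rangle|\le l^2k(N_l/N_k)^{1/p}\le1$.

Let $C$ be the closed convex cone generated by the sets $e_0+\Delta_k^p$ with $k$ even. These estimates show that $e_0^*+\Delta_l^q\subset C^+$ for odd $l$. In particular $e_0^*\pm e_j^*\in C^+$ for all $j\ne0$, so $C$ is pointed.

Take a maximal family of unit vectors in $Z$ with pairwise disjoint supports not containing $0$. If it were countable, countably many coordinate functionals would separate the points of $Z$. As $Z$ is reflexive, $Z^*$ and hence $Z$ would be separable. So the family is uncountable.

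Given $\varepsilon>0$, there are therefore $k_0$ and infinitely many members $u_1,u_2,\dots$ of the family, each within $\varepsilon$ of its restriction $u_i'$ to at most $k_0$ coordinates. For even $k\ge k_0$ put

$$y:=N_k^{-1/p}\sum_{i\le N_k}u_i,\qquad y':=N_k^{-1/p}\sum_{i\le N_k}u_i'.$$

Then $y\in Z$, $\|y\|=1$, $\|y-y'\|\le\varepsilon$ and $ky'\in\Delta_k^p$. Thus $y'+e_0/k\in C$ and $d(y,C)\le\varepsilon+1/k$. The same argument with $q$ and odd $k$ applies to $Z'$. □

**Theorem 4.2.** *Let $X=\ell^p(I)$ and $Y=\ell^p(J)$, where $1<p<\infty$.*

(i) *Suppose that $I$ is at most countable or $|J|<|I|$. Let $C\subset Y$ be any closed convex cone, let $F:X\to Y$ be continuously differentiable, and let $\bar x\in X$. Then $\operatorname{St}(F,\bar x,C)$ is dense. More precisely, there is $c>0$ such that for every sufficiently small $t>0$ there is $A\in L(X,Y)$ with $\|A\|\le t$ and*
$$\tau(F+A+g,\bar x,C)\le\frac1{ct}\tag{4.1}$$
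*for all $g:X\to Y$ that are Lipschitz near $\bar x$ with constant $ct$.*

(ii) *Suppose that $I$ is uncountable and $|I|\le|J|$. Then there are a closed convex pointed cone $C\subset Y$ and a linear isometric embedding $T:X\to Y$ such that $\operatorname{St}(T,0,C)$ contains no operator of norm less than $1$.*

*Proof.* (i) Let $T:=F'(\bar x)$ and $\Phi:=T+C$. We first obtain (3.4). If $I$ is at most countable, Proposition 3.4 applies. If $J$ is finite, $\Phi$ is lower semi-Fredholm and Theorem 3.3 applies.

If $\aleph_0\le|J|<|I|$, the supports of the vectors $T^*e_j^*$ cover at most $|J|$ indices. Choose $I_0\subset I$ disjoint from them with $|I_0|=|J|$. Let $A$ be $t$ times the coordinate projection onto $\ell^p(I_0)$, followed by an isometry onto $Y$. Then $\|(T+A)^*y^*\|\ge t\|y^*\|$ for all $y^*$.

So in every case there is $c>0$ such that, for small $t$, some $A$ satisfies $\|A\|\le t$ and $m(\Phi+A)\ge3ct$. For $G:=F+A+g$ we have

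$$G(x)-G(\bar x)+C=(\Phi+A)(x-\bar x)+g_1(x),$$

where $g_1(\bar x)=0$ and $g_1$ is Lipschitz near $\bar x$ with constant $2ct$. If $\sigma(\Phi+A)\ge3ct$, then (4.1) follows from the triangle inequality. Otherwise it follows from Lemma 2.1(iii) and (ii).

(ii) Take $C$ from Lemma 4.1. Identify $I$ with a subset of $J$ having uncountable complement. Let $T$ be the inclusion and $P:Y\to X$ the coordinate projection. If $\|A\|<1$, then $P(T+A)=\mathrm{Id}+PA$ is invertible. Hence $Z:=(T+A)(X)$ is closed and isomorphic to $X$, and $Y=Z\oplus\ker P$. Consequently both $Z$ and $Z^\perp=\ker(T+A)^*$ are nonseparable.

Since $Z=-Z$, Lemma 4.1 gives $\inf_{\|x\|=1}d((T+A)x,-C)=0$. Applied to $Z^\perp$, it gives $\inf_{y^*\in\mathcal I_{C^+}}\|(T+A)^*y^*\|=0$. By Lemma 2.1(iii), $T+A$ is not well posed, and Lemma 2.2(ii) completes the proof. □

In case (i), applying (4.1) to each $F+A_0$ shows that the complement of $\operatorname{St}(F,\bar x,C)$ is even porous. With $p=2$, the theorem covers all pairs of Hilbert spaces.

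**Corollary 4.3.** *Let $X=L^p(\mu)$ be infinite-dimensional, $1<p<\infty$. The operators $T\in L(X,X)$ for which $Tx\le_C0$ has a stable error bound at $0$ are dense for every closed convex cone $C\subset X$ if and only if $X$ is isomorphic to $\ell^p$.*

*Proof.* The property is invariant under isomorphisms, so Theorem 4.2 settles the spaces isomorphic to some $\ell^p(I)$. In the remaining case $p\ne2$ and $X$ contains a complemented copy of $L^p[0,1]$, hence complemented copies of $\ell^2$ and $\ell^p$ (cf. [1]). Thus $X\cong X\oplus\ell^2\cong X\oplus\ell^p$.

Take $C=\{0\}$ and $T:X\oplus\ell^2\to X\oplus\ell^p$, $T(x,u):=(x,0)$. By the usual Schur complement factorization, every operator near $T$ equals $\mathrm{Id}\oplus R$ up to invertible factors, for some $R\in L(\ell^2,\ell^p)$. Since $\ell^2$ does not embed in $\ell^p$ and $\ell^q$ does not embed in $\ell^2$, the operator $R$ is neither bounded below nor surjective. Now apply Lemma 2.2(ii). □

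For nonsmooth $F$ there is a further obstacle: $D_CF(\bar x)$ may be surjective although $\mathcal F_C$ is not metrically regular. For a cone in a Hilbert space, consider the following analogue of the Dunford–Pettis property:

$$\langle y_n^*,c_n\rangle\to0\quad\text{whenever }\{c_n\}\subset C\text{ and }\{y_n^*\}\subset C^+\text{ are weakly null}.\tag{DP}$$

**Proposition 4.4.** *Let $X,Y$ be separable Hilbert spaces, and let $C$ be pointed and satisfy* (DP). *Let $F\in\mathcal{QS}_{\bar x}(X,Y;C)$ be Lipschitz near $\bar x$, with $0\notin\operatorname{cl}(\partial_CF(\bar x))$. Then $\mathcal F_C$ is metrically regular at $(\bar x,F(\bar x))$.*

*Proof.* Assume $\bar x=0$ and $F(0)=0$. Let $L$ be a Lipschitz constant of $F$ near $0$, and let $0<\rho<d(0,\partial_CF(0))$. Suppose that regularity fails. We shall contradict (DP) using second differences of $F$.

By Lemmas 2.1(iv) and 2.3(i), there are $x_n\to0$, $y_n^*\in\mathcal I_{C^+}$ and $x_n^*\in D_e^*F(x_n)(y_n^*)$ with $x_n^*\to0$. We may assume that $y_n^*\to y^*\in C^+$ weakly. Put $f_n:=y_n^*\circ F$. By Lemma 2.3(ii), choose $u_n^*\in D_e^*F(0)(y_n^*)$ and unit vectors $h_n$ with $\langle u_n^*,h_n\rangle\ge\rho$.

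For $\varepsilon$ and $\delta$ as in Lemma 2.3(iii), inequality (2.3) at $x_n$ and at $0$ gives

$$f_n(u)\ge-\varepsilon\|u\|-o(1),\qquad f_n(u)\ge\langle u_n^*,u\rangle-\varepsilon\|u\|\qquad\forall u\in B(0,\delta),\tag{4.2}$$

where $o(1)$ is uniform in $u$. Letting $n\to\infty$ in the first inequality shows that $0$ is a Fréchet subgradient of $y^*\circ F$ at $0$. So $0\in D_e^*F(0)(y^*)$, which forces $y^*=0$. In particular $f_n\to0$ pointwise near $0$.

Let $z^*:=\sum_{i\ge1}2^{-i}z_i^*$, where $\{z_i^*\}$ is dense in $\mathcal I_{C^+}$. Since $C$ is closed and pointed, $z^*$ is positive on $C\setminus\{0\}$.

Fix $\eta\in(0,1)$. Take $\varepsilon:=\eta^2$ and a corresponding $\delta$, so small that $F$ is $L$-Lipschitz and Lemma 2.3(ii) holds on $B(0,\delta)$. Put

$$r:=\frac{\delta}{L+2},\qquad s:=\eta r,\qquad\varphi(u):=\langle z^*,F(u)\rangle-\frac{\|u\|^2}r.$$

Choose $x\in B(0,\delta)$ with $\varphi(x)\ge\max\{0,\ \sup_{B(0,\delta)}\varphi-\eta s\}$. Then $\|x\|\le Lr$, so $\|x\pm sh_n\|\le(L+1)r<\delta$. Define

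$$w_n:=\frac{F(x+sh_n)+F(x-sh_n)-2F(x)}s.$$

We claim that

$$\|w_n\|\le2L,\qquad\langle z^*,w_n\rangle\le4\eta,\qquad d(w_n,C)\le2\eta^2.\tag{4.3}$$

The first estimate is clear. The second follows from $\varphi(x+sh_n)+\varphi(x-sh_n)-2\varphi(x)\le2\eta s$ and the parallelogram law. For the third, let $v^*\in\mathcal I_{C^+}$, take any element of $D_e^*F(x)(v^*)$, and add the inequalities (2.3) for $u=x\pm sh_n$. This gives $\langle v^*,w_n\rangle\ge-2\varepsilon$, and the estimate follows by separation.

Since $\varepsilon r=\eta s$, (4.2) yields

$$\begin{aligned}f_n(x+sh_n)&\ge\langle u_n^*,x\rangle+\rho s-(L+1)\eta s,\\ \langle u_n^*,x\rangle&\ge-f_n(-x)-L\eta s,\\ f_n(x-sh_n)&\ge-(L+1)\eta s-o(1).\end{aligned}$$

As $f_n(\pm x)\to0$, we conclude that

$$\liminf_{n\to\infty}\langle y_n^*,w_n\rangle\ge\rho-(3L+2)\eta.\tag{4.4}$$

Apply (4.3) and (4.4) with $\eta=1/k$, $k\ge2$, and project the resulting vectors onto $C$. We obtain increasing indices $n_k$ and a bounded sequence $\{c_k\}\subset C$ with

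$$\langle z^*,c_k\rangle\to0,\qquad\liminf_{k\to\infty}\langle y_{n_k}^*,c_k\rangle\ge\rho.$$

Every weak cluster point of $\{c_k\}$ lies in $C\cap\ker z^*=\{0\}$. So $\{c_k\}$ is weakly null, contradicting (DP). □

**Theorem 4.5.** *Let $X,Y$ be separable Hilbert spaces with $X$ infinite-dimensional, let $C\subset Y$ be a closed convex pointed cone, and let $\bar x\in X$. The following statements are equivalent.*

(i) *$C$ satisfies* (DP).

(ii) *Every $F\in\mathcal{QS}_{\bar x}(X,Y;C)$ that is Lipschitz near $\bar x$ and satisfies $0\notin\operatorname{cl}(\partial_CF(\bar x))$ has a stable error bound at $\bar x$.*

(iii) *$\operatorname{St}(F,\bar x,C)$ is dense for every $F\in\mathcal{QS}_{\bar x}(X,Y;C)$ that is Lipschitz near $\bar x$.*

(iv) *$\operatorname{St}(F,\bar x,C)$ is dense for every globally Lipschitz $F:X\to Y$ in $\Gamma(X,Y;C)$.*

*Proof.* (i)⇒(ii) follows from Proposition 4.4 and Lemma 2.2(i), and (iii)⇒(iv) is trivial.

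For (i)⇒(iii), Proposition 3.4 and (2.2) reduce the task to showing that $F$ is well posed when $m(D_CF(\bar x))>0$. If $\sigma(D_e^*F(\bar x))>0$, this is Proposition 4.4. Otherwise take $0<s<\sigma(D_CF(\bar x))$. For $u$ near $\bar x$, choose $x^*$ of norm $s$ with $\langle x^*,u-\bar x\rangle=s\|u-\bar x\|$. By (2.1) and Lemma 2.3(i), $x^*\in D_e^*F(\bar x)(y^*)$ for some $y^*\in C^+\cap B_{Y^*}$. Lemma 2.3(iii) with $\varepsilon=s/2$ gives

$$\tfrac s2\|u-\bar x\|\le\langle y^*,F(u)-F(\bar x)\rangle\le d(F(u)-F(\bar x),-C),$$

which is a strong error bound.

It remains to show that (ii) and (iv) both fail when (DP) fails. Take $X=\ell^2$ and $\bar x=0$. Absolute values, positive parts and inequalities in $\ell^2$ are understood coordinatewise. Let

$$a:=(2^{-n})_n,\qquad D:=\{x\in\ell^2:|x|\le a\},$$

and choose $T\in L(X,Y)$ such that $T^*$ is an isometry onto a proper subspace of $X$. We first note:

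$$\text{if }F=T\text{ on }D\text{ and }\|A\|<1,\text{ then }F+A\text{ has no strong error bound at }0.\tag{4.5}$$

Indeed, $\mathbb R_+D$ is dense, so a strong error bound would make $T+A$ bounded below. But $(T+A)T^*=\mathrm{Id}+AT^*$ is invertible. So $T+A$ maps the proper subspace $T^*(Y)$ onto $Y$ and cannot be injective.

Since (DP) fails, there are weakly null sequences $\{c_n\}\subset C$ and $\{y_n^*\}\subset C^+$ with $\langle y_n^*,c_n\rangle=1$. Passing to a subsequence, we may assume that $|\langle c_i,c_j\rangle|$ and $|\langle y_i^*,y_j^*\rangle|$ are at most $2^{-i-j}$ for $i\ne j$. Then

$$U\lambda:=\sum_n\lambda_nc_n,\qquad Ry:=(\langle y_n^*,y\rangle)_n$$

define bounded operators $U:\ell^2\to Y$ and $R:Y\to\ell^2$. With $M:=2\|R\|$, put

$$F(x):=Tx+M\,U\big((|x|-a)^+\big).$$

This function is Lipschitz and equals $T$ on $D$. It belongs to $\Gamma(X,Y;C)$ because $U(\ell^2_+)\subset C$. If $x^*\in D_e^*F(0)(y^*)$, then $\langle x^*,x\rangle\le\langle y^*,Tx\rangle$ on $D$, so $x^*=T^*y^*$. Hence $d(0,\partial_CF(0))\ge1$.

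Let $\|A\|<1$ and suppose that $x\mapsto(F+A)(x)+C$ is metrically regular at $(0,0)$. Then there are $s>0$ and a bounded sequence $\{x^k\}$ with $(F+A)(x^k)\le_C-sc_k$. Put $W:=R(T+A)$, so that $\|W\|\le M$. Applying each $y_n^*$ and using $\langle y_n^*,c_j\rangle\ge\delta_{nj}$, we get

$$M|x^k|+se_k\le Ma+|Wx^k|.$$

Along a subsequence, $x^k\to x$ weakly. Put $h^k:=x^k-x$ and $w^k:=M|h^k|+se_k$. Then $\{w^k\}$ is bounded and coordinatewise null, hence weakly null, and

$$0\le w^k\le b+|Wh^k|,\qquad b:=Ma+M|x|+|Wx|\in\ell^2.$$

Taking the inner product with $w^k$ gives $\|w^k\|^2\le o(1)+M\|h^k\|\|w^k\|$. Therefore $\|w^k\|^2\le M^2\|h^k\|^2+o(1)$. However, the definition of $w^k$ gives $\|w^k\|^2\ge M^2\|h^k\|^2+s^2$, a contradiction.

Together with (4.5) and Lemma 2.2(ii), this shows that $\operatorname{St}(F,0,C)$ misses the open unit ball. So (ii) and (iv) fail. □

Finally we admit infinite values. The condition that appears is the one describing compactly epi-Lipschitzian closed convex cones (cf. [2]). It holds with $\dim E\le1$ when $\operatorname{int}(C)\ne\emptyset$.

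**Theorem 4.6.** *Let $X,Y$ be Banach spaces and let $C\subset Y$ be a closed convex cone. If*

$$C+E=Y\quad\text{for some finite-dimensional subspace }E\subset Y,\tag{4.6}$$

*then $\operatorname{St}(F,\bar x,C)$ is dense for all $F\in\Gamma(X,Y;C)$ and $\bar x\in\operatorname{dom}(F)$. The converse holds when $X,Y$ are separable Hilbert spaces and $X$ is infinite-dimensional.*

*Proof.* For a finite set $V\subset Y$, the set $C+\operatorname{co}(V)$ is closed and convex. Comparing support functions gives the usual cancellation rule

$$B_Y\subset C+V+\tfrac12B_Y\ \Longrightarrow\ \tfrac12B_Y\subset C+\operatorname{co}(V).\tag{4.7}$$

Assume (4.6), and let $\bar x=0$ and $F(0)=0$. Lemma 2.1(i), applied to $e\mapsto e+C$ on $E$, gives $B_Y\subset C+\kappa B_E$ for some $\kappa>0$. Hence $\|y^*\|\le\kappa\|y^*|_E\|$ for $y^*\in C^+$.

The graph of $\Phi:=D_CF(0)$ is $\operatorname{cl}(\mathbb R_+\operatorname{epi}_C(F))$, which contains $\{0\}\times C$. So the domain of $\Phi^*$ lies in $C^+$, and $\Phi$ is lower semi-Fredholm. By Theorem 3.3 and (2.2), it suffices to show that $F$ is well posed when $m(\Phi)>0$.

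If $\sigma(\Phi)>0$, the inclusion $\operatorname{epi}_C(F)\subset\operatorname{gph}(\Phi)$ gives a strong error bound. If $\sigma(\Phi^*)>0$, then $\Phi$ is surjective, so the convex cone $K:=\mathbb R_+\mathcal F_C(X)\supset C$ is dense in $Y$. By compactness, $\kappa B_E\subset V+\frac12B_Y$ for some finite $V\subset K$. Now (4.7) gives $K=Y$, and $\mathcal F_C$ is metrically regular by Lemma 2.1(i).

For the converse, take $T$ and $D$ as in (4.5), whose proof did not use pointedness. Let $F:=T$ on $D$ and $F:=\infty_Y$ elsewhere. Then $F\in\Gamma(X,Y;C)$, so some $A\in\operatorname{St}(F,0,C)$ has $\|A\|<1$. By (4.5) and Lemmas 2.2(ii) and 2.1(i), the set $(T+A)(D)+C$ is a neighborhood of $0$. Since $D$ is compact, the hypothesis of (4.7) holds for some finite $V$. Thus (4.6) holds with $E=\operatorname{span}(V)$. □

**Remark.** The three classes of cones obtained above are different. Property (DP) holds if $C$ has nonempty interior in its closed span, because weakly null sequences in $C^+$ then tend to zero in norm on that span. It also holds if some functional dominates the norm on $C$, because weakly null sequences in $C$ are then norm null. Thus the cone

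$$\Big\{y\in\ell^2:\ \sum_{n\ge2}|y_n|\le y_1\Big\}$$

satisfies (DP). It does not satisfy (4.6), since its span is $\ell^1$. On the other hand, (DP) fails for every self-dual cone containing an infinite orthonormal sequence. This includes $\ell^2_+$, $L^2_+[0,1]$ and the cone of positive operators in the space of self-adjoint Hilbert–Schmidt operators on $\ell^2$. For these cones and $X=\ell^2$, every smooth inequality can be stabilized by an arbitrarily small linear perturbation, while some Lipschitz convex inequalities cannot.
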